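# Gaussian directions of averaged Stochastic Gradient Descent with mini-batching and infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under gradient noise with tail index $\alpha\in(1,2)$, the Polyak–Ruppert average of stochastic gradient descent (SGD) computed from $n$ observations has an error of order $\varepsilon_n=n^{1/\alpha-1}$ and a stable limit. When only some directions of the noise are heavy tailed, this limit is degenerate. We ask whether the remaining directions obey the classical central limit theorem, and whether batch sizes matter for them. First, for polynomial schedules we find the limit law in such a direction. It combines independent Gaussian, $\alpha$-stable and $\alpha/2$-stable variables, and in nondegenerate models it can be made Gaussian exactly when $\alpha>(\sqrt{17}-1)/2$. Second, a short final phase of growing batches reduces the error to $n^{-1/2}+\varepsilon_n^{3/2}$ and restores the central limit theorem for every $\alpha>3/2$. Third, this is optimal. In an explicit strongly convex model, no deterministic choice of learning rates up to the inverse smoothness constant, batch sizes and averaging weights does better, although the empirical risk minimizer is asymptotically normal in the same direction for every $\alpha$.

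## 1 Introduction

Stochastic gradient descent originates in Robbins and Monro (1951). Its use in statistics rests largely on the theorem of Ruppert (1988) and Polyak and Juditsky (1992): under finite variance, the average $\bar\theta$ of the iterates has the same Gaussian limit as the empirical risk minimizer. In practice each iteration uses a mini-batch, so the user chooses both learning rates $\gamma_i$ and batch sizes $b_i$.

With infinite variance, the limit of the average is stable and records only the heaviest part of the noise. Suppose, for instance, that the responses of a treated group are heavy tailed and those of a control group are not. The stable limit then vanishes in the direction $u$ of the control parameter, which the full-sample estimator recovers at rate $n^{-1/2}$. SGD mixes the coordinates at every step, so it need not do the same. This raises three questions:

- a) What is the limit law of $u^\top(\bar\theta-\theta^*)$?
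- b) Can the batch sizes change its order of magnitude?
- c) What is the best order over all schedules?

We first recall what is known for light tails. There, the difference between the average and its linear approximation is a second order effect. Gadat and Panloup (2023) bound its contribution to the mean squared error. Belomestny, Naumov and Samsonov (2026) prove sharp lower bounds on the Gaussian approximation error for polynomial learning rates, arising from a linear and a nonlinear term. Growing batches have been used as a substitute for decreasing learning rates by Friedlander and Schmidt (2012) and Smith et al. (2018).

For heavy tails, the last iterate was studied by Krasulina (1969), Blanchet, Mijatović and Yang (2024) and Li et al. (2026). Stable limits for the average are due to Wang et al. (2021) and Blanchet, Glynn and Yang (2026). The latter authors point out that their limiting normalizer loses rank when the coordinates have different tail indices. Our starting point is Głowacki, Kulik and Soulier (2026), who allow growing batches and normalize the sum of $N$ iterates by $(\sum_i b_i^{1-\alpha})^{1/\alpha}$. After division by $N$, this quantity is at least $\varepsilon_n=n^{1/\alpha-1}$; see (2.2). Thus batching cannot reduce the leading error of the average at a given sample size. In the direction $u$, these limit theorems only say that the error is $o_P(\varepsilon_n)$.

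We answer a) in Theorem 4.2, b) in Theorem 5.1 and c) in Theorem 6.1. The outcome is as follows.

| Schedules | Best error in the direction $u$ | Gaussian limit at rate $\sqrt n$ |
|---|---|---|
| Non-increasing $\gamma_i$ with a constant batch size, or monotone sequences chosen without knowing $n$ | $n^{-1/2}+\varepsilon_n^{(\alpha+2)/(\alpha+1)}$ | iff $\alpha>(\sqrt{17}-1)/2$ |
| All schedules and averaging weights | $n^{-1/2}+\varepsilon_n^{3/2}$ | iff $\alpha>3/2$ |

The upper bounds hold for every model satisfying our assumptions. The lower bounds hold on one explicit two-dimensional model. The second line is attained by the ordinary average, with non-increasing learning rates and non-decreasing batches. Hence batching can give a polynomial gain in sample size, in the directions that the stable limit does not see.

The upper bounds use the decomposition of Polyak and Juditsky and the de-batching of Głowacki, Kulik and Soulier. A large observation reaches the direction $u$ in two ways. Its linear effect cancels only if the algorithm relaxes quickly compared with the averaging window. Its quadratic effect is small only if the algorithm moves slowly. The lower bound shows that no schedule escapes this conflict. It compares the trajectory with the one in which the sign of a single large batch is reversed.

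All schedules in this paper are deterministic, and we work with power tails without slowly varying factors. Data-dependent schedules and modified updates, such as clipping, are not covered.

Section 2 describes the model and Section 3 gives a remainder bound for general schedules. Sections 4, 5 and 6 contain the three main results. Auxiliary lemmas are collected in Appendix A.

## 2 Preliminaries

Let $\xi_0,\xi_1,\dots$ be i.i.d., let $H(\theta)=\mathbb E[\nabla\psi(\theta;\xi_0)]$ for $\theta\in\mathbb R^d$, and let $H(\theta^*)=0$. We use Euclidean and operator norms. The positive constants $c,C$ do not depend on $n$.

A *schedule with budget $n$* consists of an integer $N$, learning rates $\gamma_1,\dots,\gamma_N>0$ and positive integers $b_1,\dots,b_N$ with $\sum_i b_i\le n$. All of these may depend on $n$. Let $\Omega_1,\dots,\Omega_N$ be consecutive blocks of indices with $|\Omega_i|=b_i$. From a fixed $\theta_0$, set

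$$\theta_i=\theta_{i-1}-\frac{\gamma_i}{b_i}\sum_{j\in\Omega_i}\nabla\psi(\theta_{i-1};\xi_j),\qquad \bar\theta=\frac1N\sum_{i=1}^N\theta_i. \tag{2.1}$$

We write $h_i=1/\gamma_i$, $t_i=\gamma_1+\dots+\gamma_i$, $t_0=0$ and $\varepsilon_n=n^{1/\alpha-1}$. For $x_i\ge0$ and sums over any nonempty set of iterations, Hölder's inequality gives

$$\Big(\sum b_i^{1-\alpha}x_i^\alpha\Big)^{1/\alpha}\ge\Big(\sum b_i\Big)^{1/\alpha-1}\sum x_i\ge\varepsilon_n\sum x_i. \tag{2.2}$$

**Assumption 2.1.** The function $H$ is continuously differentiable on $\mathbb R^d$ and twice differentiable at $\theta^*$. The matrices $\nabla H(\theta)$ are symmetric with eigenvalues in $[\mu,L]$, where $\mu>0$.

**Assumption 2.2.** For some $\alpha\in(1,2)$, the vectors $\zeta_j=\nabla\psi(\theta^*;\xi_j)$ satisfy $\mathbb P(\|\zeta_0\|>t)\le Ct^{-\alpha}$ for all $t>0$. Moreover, for all $\theta$,
$$\mathbb E\|\nabla\psi(\theta;\xi_0)-\zeta_0\|^2\le L^2\|\theta-\theta^*\|^2.$$

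Put $A=\nabla H(\theta^*)$ and $R(x)=H(\theta^*+x)-Ax$. Taylor's formula near zero and the Lipschitz property away from zero give $\|R(x)\|\le C\|x\|^2$. Define

$$e_i=\frac1{b_i}\sum_{j\in\Omega_i}\zeta_j,\qquad g_i(x)=\frac1{b_i}\sum_{j\in\Omega_i}\{\nabla\psi(\theta^*+x;\xi_j)-\zeta_j\},\qquad m_i(x)=g_i(x)-H(\theta^*+x).$$

Then $m_i(x)$ is centered and $\mathbb E\|m_i(x)\|^2\le\mathbb E\|g_i(x)\|^2\le L^2\|x\|^2$. The error $\Delta_i=\theta_i-\theta^*$ satisfies

$$\Delta_i=\Delta_{i-1}-\gamma_i\{g_i(\Delta_{i-1})+e_i\}. \tag{2.3}$$

**Definition 2.3.** A vector $u$ is a *light direction* if $v=A^{-1}u$ satisfies $0<\sigma^2:=\mathbb E[(v^\top\zeta_0)^2]<\infty$.

**Example 2.4.** Let $X$ equal $x_0=(1,0)^\top$ (control) or $x_1=(1,1)^\top$ (treatment), each with probability $1/2$. Let $Y=\phi(X^\top\theta^*)+\eta$, where $\phi$ is $C^2$, $\phi'$ lies between two positive constants, and $\mathbb E[\eta\mid X]=0$. Take $\nabla\psi=X\{\phi(X^\top\theta)-Y\}$. Suppose that $\eta$ has finite positive variance in the control group and Pareto tails of index $\alpha$ in the treated group.

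For $u=x_0$, the equation $Av=u$ gives $v^\top x_1=0$. Hence $u$ is a light direction. The full-sample estimator of $u^\top\theta^*$ is $\phi^{-1}$ of the mean control response, and it is asymptotically normal for every $\alpha$.

### 2.1 Regular variation

Integrating the tail bound gives, for every $\tau>0$,

$$\mathbb E[\|\zeta_0\|^2\mathbf 1\{\|\zeta_0\|\le\tau\}]\le C\tau^{2-\alpha},\qquad \mathbb E[\|\zeta_0\|\mathbf 1\{\|\zeta_0\|>\tau\}]\le C\tau^{1-\alpha}. \tag{2.4}$$

In Section 4 we also require regular variation in the form

$$t^\alpha\,\mathbb P(t^{-1}\zeta_0\in\cdot)\longrightarrow\nu\quad\text{vaguely on }\mathbb R^d\setminus\{0\},\quad t\to\infty. \tag{2.5}$$

If $u$ is light, then $\nu$ is carried by $\{x:v^\top x=0\}$. This is why the stable limit of the average vanishes in the direction $u$.

### 2.2 Convergence to stable laws

For a quadratic form $Q$, let

$$\Psi(w)=\int(e^{\mathrm iw^\top x}-1-\mathrm iw^\top x)\,\nu(\mathrm dx),\qquad \Psi_Q(y)=\int(e^{\mathrm iyQ(x)}-1)\,\nu(\mathrm dx).$$

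These functions are positively homogeneous of degrees $\alpha$ and $\alpha/2$. Both integrands are continuous and $O(\min(\|x\|,\|x\|^2))$. Therefore (2.4) and (2.5) give the classical expansions at the origin,

$$\log\mathbb Ee^{\mathrm iw^\top\zeta_0}=\Psi(w)+o(\|w\|^\alpha),\qquad \log\mathbb Ee^{\mathrm iyQ(\zeta_0)}=\Psi_Q(y)+o(|y|^{\alpha/2}). \tag{2.6}$$

## 3 Remainder bound for the average

**Assumption 3.1.** The learning rates satisfy $\gamma_1\le\mu/L^2$ and $0\le h_{i+1}-h_i\le\mu/4$ for $1\le i<N$.

We use the conventions $\gamma_0=\gamma_1$ and $\gamma_{N+1}=\gamma_N$. Let $d_i=\max_{i\le k\le N}(h_{k+1}-h_k)$, and define $\Lambda$ and $\Sigma$ by

$$\Lambda^\alpha=\sum_{i=1}^Nb_i^{1-\alpha}\big\{d_i^\alpha+e^{-\alpha\mu(t_N-t_i)/2}\big\},\qquad \Sigma^{\alpha/2}=\sum_{i=1}^N\gamma_i^{\alpha/2}b_i^{1-\alpha}+\max_{1\le i\le N}\gamma_i^{\alpha/2-1}b_i^{1-\alpha}.$$

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Along any sequence of schedules satisfying Assumption 3.1,*

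$$\sum_{i=1}^N\Delta_i=-A^{-1}\sum_{i=1}^Ne_i+O_P(h_1+\Lambda+\Sigma).$$

**Comments:**

1. In a light direction the leading term has finite variance. Heavy tails enter only through $\Lambda$, their linear effect, and $\Sigma$, their quadratic effect.
2. No condition is imposed on the batch sizes.

*Proof of Theorem 3.2.* Let $\Pi_{i,k}=\prod_{l=i+1}^k(\mathrm I-\gamma_lA)$ and $G_i=\gamma_i\sum_{k=i}^N\Pi_{i,k}$. Solving (2.3) and summing gives

$$\sum_{i=1}^N\Delta_i=h_1G_1\Pi_{0,1}\Delta_0-\sum_{i=1}^NG_ie_i-\sum_{i=1}^NG_im_i(\Delta_{i-1})-\sum_{i=1}^NG_iR(\Delta_{i-1}). \tag{3.1}$$

By Lemma A.2 the matrices $G_i$ are uniformly bounded, so the first term is $O(h_1)$. By Lemmas A.1 and A.2, $\sum_i(G_i-A^{-1})e_i=O_P(\Lambda)$.

For the last two terms, use the truncated process $\Delta'$ of Lemma A.3 with $z=\Sigma$. It equals $\Delta$ with probability at least $1-CM^{-\alpha}$. Orthogonality of martingale differences and the bound on $R$ give

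$$\mathbb E\Big\|\sum_iG_im_i(\Delta'_{i-1})\Big\|^2+\mathbb E\Big\|\sum_iG_iR(\Delta'_{i-1})\Big\|\le C\sum_i\mathbb E\|\Delta'_{i-1}\|^2\le C_M(h_1+\Sigma).$$

Since $M$ is arbitrary, these terms of (3.1) are $O_P((h_1+\Sigma)^{1/2})$ and $O_P(h_1+\Sigma)$ respectively. The result follows because $h_1\ge L^2/\mu$. ∎

## 4 Convergence under polynomial schedules

**Assumption 4.1.** We have $\gamma_i=\gamma(i+i_0)^{-\rho}$ and $b_i=\lceil i^r\rceil$, where $\gamma>0$, $\rho\in(0,1)$, $r\in[0,1)$ and $\rho\alpha>1-r(\alpha-1)$. The constant $i_0$ is large enough for Assumption 3.1 to hold.

The inequality linking $\rho$ and $r$ is the one used by Głowacki, Kulik and Soulier (2026, Assumption 5.1). Define

$$c_{N,1}=\Big(\sum_{i=1}^N\frac1{b_i}\Big)^{1/2},\qquad c_{N,2}=\Big(\frac{b_N^{1-\alpha}}{\gamma_N}\Big)^{1/\alpha},\qquad c_{N,3}=\Big(\sum_{i=1}^N\gamma_i^{\alpha/2}b_i^{1-\alpha}\Big)^{2/\alpha},$$

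and $z_N=c_{N,1}+c_{N,2}+c_{N,3}$. Each $c_{N,k}$ is equivalent to a constant times powers of $N$ and $\log N$, so the limits $\lambda_k=\lim_Nc_{N,k}/z_N$ exist. For a light direction $u$, put

$$B=\tfrac12\nabla^2(v^\top H)(\theta^*),\qquad P=\int_0^\infty e^{-tA}Be^{-tA}\,\mathrm dt,\qquad Q(x)=x^\top Px.$$

**Theorem 4.2.** *Let Assumptions 2.1, 2.2, 4.1 and (2.5) hold, and let $u$ be a light direction. Then*

$$\frac1{z_N}\sum_{i=1}^Nu^\top(\theta_i-\theta^*)\Rightarrow\lambda_1Z_1+\lambda_2Z_2-\lambda_3Z_3,$$

*where $Z_1,Z_2,Z_3$ are independent, $Z_1\sim\mathcal N(0,\sigma^2)$, and*

$$\log\mathbb Ee^{\mathrm iyZ_2}=\int_0^\infty\Psi(ye^{-tA}v)\,\mathrm dt,\qquad \log\mathbb Ee^{\mathrm iyZ_3}=\Psi_Q(y).$$

**Comments:**

1. The variable $Z_2$ is $\alpha$-stable. It is nondegenerate if $\nu(u^\top x\ne0)>0$, since $t\mapsto v^\top e^{-tA}x$ has derivative $-u^\top x$ at zero.
2. The variable $Z_3$ is $\alpha/2$-stable. It is nondegenerate if $\nu(Q\neq0)>0$, and then it has no mean.
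3. In Example 2.4, $\nu$ is carried by the line through $x_1$, and $u^\top x_1=1$. Also $B=\{\phi''/(2\phi')\}(u^\top\theta^*)\,uu^\top$. Both variables are therefore nondegenerate whenever $\phi''(u^\top\theta^*)\ne0$.

**Complexity comparison.** Let $n=\sum_{i\le N}b_i$ and $\kappa=(\rho+r)/(1+r)$, so that $\kappa\in(1/\alpha,1)$. Then

$$\frac{z_N}{N}\asymp n^{-1/2}+n^{\kappa/\alpha-1}+n^{2/\alpha-1-\kappa}.$$

If $Z_2$ and $Z_3$ are nondegenerate, the limit is Gaussian exactly when

$$\frac2\alpha-\frac12<\kappa<\frac\alpha2.$$

This interval is nonempty if and only if $\alpha>(\sqrt{17}-1)/2\approx1.56$. The two heavy-tailed terms balance at $\kappa=2/(\alpha+1)$, where both equal $\varepsilon_n^{(\alpha+2)/(\alpha+1)}$. Every value of $\kappa$ is available with $r=0$, so polynomial batching does not improve the order.

*Proof of Theorem 4.2.* Put $\chi=1-\rho\alpha/2-r(\alpha-1)$. Since $r<1$, the sequence $z_N$ grows polynomially. Also $z_N^{\alpha/2}\ge cN^\chi$. Hence

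$$\max_{1\le i\le N}\gamma_i^{\alpha/2-1}b_i^{1-\alpha}=O(1+N^{\chi+\rho-1})=o(z_N^{\alpha/2}), \tag{4.1}$$

and $\Sigma\le2z_N$ for large $N$. Moreover $d_i\le Ci^{\rho-1}$, so

$$\sum_ib_i^{1-\alpha}d_i^\alpha=O\big(\log N+c_{N,2}^\alpha N^{-(\alpha-1)(1-\rho)}\big)=o(z_N^\alpha).$$

In (3.1), the initial term is $O(1)$ and the term containing $m_i$ is $O_P(z_N^{1/2})$. By Lemmas A.1 and A.2, replacing $G_ie_i$ by $A^{-1}(\mathrm I-E_i)e_i$, where $E_i=(\gamma_i/\gamma_N)\Pi_{i,N+1}$, changes the sum by $o_P(z_N)$. Lemma A.4 treats the last term. We obtain

$$z_N^{-1}\sum_iu^\top\Delta_i=S_1+S_2-S_3+o_P(1),$$

where

$$S_1=-\frac1{z_N}\sum_iv^\top e_i,\qquad S_2=\frac1{z_N}\sum_iv^\top E_ie_i,\qquad S_3=\frac1{z_N}\sum_i\frac{\gamma_i}{b_i^2}\sum_{j\in\Omega_i}Q(\zeta_j).$$

*The sums $S_1$ and $S_3$.* After de-batching, both are weighted sums of i.i.d. variables with weights tending to zero uniformly. The squared weights of $S_1$ sum to $(c_{N,1}/z_N)^2$, so $S_1\Rightarrow\lambda_1Z_1$ by Lindeberg's theorem. The weights of $S_3$, raised to the power $\alpha/2$, sum to $(c_{N,3}/z_N)^{\alpha/2}$. Thus $S_3\Rightarrow\lambda_3Z_3$ by (2.6).

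The pair $(S_1,S_3)$ is a row sum of a null array, so its limit points are infinitely divisible. The first marginal has no jumps and the second has no Gaussian part. The Lévy measure is therefore carried by the second axis and the Gaussian part by the first. Hence the two limits are independent.

The terms in the sums defining $c_{N,1}$ and $c_{N,3}$ are non-increasing. Consequently, deleting the last $o(N)$ iterations changes $S_1$ and $S_3$ by $o_P(1)$.

*The sum $S_2$.* Fix $K>0$ and consider the indices with $N-i<Kh_N$. There are $o(N)$ of them. Uniformly over these indices, $b_i/b_N\to1$, $\gamma_i/\gamma_N\to1$ and $E_i-e^{-(N-i)\gamma_NA}\to0$. By (2.6), their contribution to $S_2$ has log-characteristic function

$$\Big(\frac{c_{N,2}}{z_N}\Big)^\alpha\sum_{0\le k<Kh_N}\gamma_N\Psi(ye^{-k\gamma_NA}v)+o(1)\longrightarrow\lambda_2^\alpha\int_0^K\Psi(ye^{-tA}v)\,\mathrm dt.$$

This contribution is independent of $(S_1,S_3)$ with the same iterations deleted. For the other indices, use $\|E_i\|\le e^{-\mu\gamma_N(N-i)/2}$, together with $b_i\ge cb_N$ when $i\ge N/2$. This gives

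$$z_N^{-\alpha}\sum_{N-i\ge Kh_N}b_i^{1-\alpha}\|E_i\|^\alpha\le Ce^{-\mu K/2}+o(1).$$

We apply Lemma A.1 and let $K\to\infty$ to conclude. ∎

## 5 Terminal batching

The variable $Z_2$ comes from the last iterations, whose large observations have no time to relax. The variable $Z_3$ comes from the whole run. This suggests spending a fraction of the sample on large batches at the very end.

Let $T=n^\beta$ with $\beta\in(0,1)$, let $1/\log n\le\delta\le1/2$, and put $N_1=\lfloor(1-\delta)n\rfloor$. Define

$$\frac1{\gamma_i}=\frac{L^2}\mu+\frac{\min(i,N_1)}T,\qquad b_i=\Big\lceil\exp\Big(\frac\mu2\,\gamma_{N_1}(i-N_1)\Big)\Big\rceil. \tag{5.1}$$

Let $N$ be the largest integer with $\sum_{i\le N}b_i\le n$. Up to time $N_1$ the batches have size one. Afterwards the learning rate is frozen and the batches grow geometrically.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. For the schedule (5.1), $N-N_1=o(n)$ and*

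$$\bar\theta-\theta^*=-\frac1NA^{-1}\sum_{i=1}^Ne_i+O_P\Big(\delta^{1/\alpha-1}\frac{\varepsilon_n}T+T\varepsilon_n^2\Big). \tag{5.2}$$

*In particular, the following hold for every light direction $u$.*

*(i) If $T=\varepsilon_n^{-1/2}$ and $\delta=1/2$, then $u^\top(\bar\theta-\theta^*)=O_P(n^{-1/2}+\varepsilon_n^{3/2})$.*

*(ii) If $T=n^{1/6}$, $\delta=1/\log n$ and $\alpha>3/2$, then $\sqrt n\,u^\top(\bar\theta-\theta^*)\Rightarrow\mathcal N(0,\sigma^2)$.*

**Comments:**

1. The schedule in (ii) uses $n$ and the bounds $\mu,L$. It requires neither $\alpha$ nor knowledge of which directions are light.
2. The variance in (ii) is the usual Polyak–Juditsky variance in the direction $u$.
3. Expansion (5.2) concerns the whole vector. It also applies to directions whose tail index lies between $\alpha$ and $2$.

**Complexity comparison.** We have $3/2>(\alpha+2)/(\alpha+1)$. In nondegenerate models, terminal batching therefore improves on all schedules of Section 4 by a power of $n$ whenever $\alpha<(\sqrt{17}-1)/2$. For example, at $\alpha=3/2$, accuracy $a$ in a light direction needs of order $a^{-15/7}$ observations with the best polynomial schedule, and $a^{-2}$ with (5.1).

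*Proof of Theorem 5.1.* Assumption 3.1 holds for large $n$, with $d_i\le1/T$ and $h_1=O(1)$. Write $\gamma_*=\gamma_{N_1}\asymp T/n$ and $b_*=\exp(\mu\gamma_*(N-N_1)/2)$. Since $b_*\le n$, we have $N-N_1=O(n\log n/T)=o(n)$.

By the maximality of $N$,

$$\delta n\le\sum_{i=N_1+1}^{N+1}b_i\le Cb_*/\gamma_*,$$

so $b_*\ge c\delta T$. For every $i\le N$ we have $b_i\ge b_*e^{-\mu\gamma_*(N-i)/2}$ and $t_N-t_i\ge\gamma_*(N-i)$. Therefore

$$\Lambda^\alpha\le nT^{-\alpha}+b_*^{1-\alpha}\sum_{k\ge0}e^{-\mu\gamma_*k/2}\le C\delta^{1-\alpha}nT^{-\alpha}.$$

Next, $\gamma_*\le\gamma_i\le CT/i$ for $i\le N$, which gives $\Sigma^{\alpha/2}\le CT^{\alpha/2}n^{1-\alpha/2}$. Since $N\asymp n$, Theorem 3.2 yields (5.2).

In a light direction,

$$\sum_{i=1}^Nv^\top e_i=\sum_{j=1}^{N_1}v^\top\zeta_j+O_P\big((N-N_1)^{1/2}\big).$$

This proves (i). If $\alpha>3/2$, then $\varepsilon_n$ is polynomially smaller than $n^{-1/3}$. With the parameters of (ii), the remainder in (5.2) is thus $o_P(n^{-1/2})$. Since $N\sim N_1\sim n$, the classical central limit theorem proves (ii). ∎

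## 6 Lower bounds

Take $d=2$ and

$$A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad u=\begin{pmatrix}1\\1\end{pmatrix},\qquad f(y)=\frac{\sqrt{1+y^2}-1}4.$$

Let $\xi=(Z,W)$, where $Z$ is standard symmetric $\alpha$-stable and $W$ is an independent standard normal variable. Consider

$$\nabla\psi(\theta;\xi)=A\theta+f(u^\top\theta)\,u+Z\begin{pmatrix}1\\-2\end{pmatrix}+W\begin{pmatrix}1\\0\end{pmatrix},\qquad\theta_0=-u. \tag{6.1}$$

Assumptions 2.1 and 2.2 hold with $\theta^*=0$, $\mu=1/2$ and $L=5/2$. Here $v=(1,1/2)^\top$ and $v^\top\zeta=W$, so $u$ is light. A nonnegative perturbation of a linear gradient also appears in the scalar, finite-variance example of Belomestny, Naumov and Samsonov (2026).

Let $\hat\theta$ be the empirical risk minimizer. Multiplying its estimating equation by $v^\top$ shows that $\hat y=u^\top\hat\theta$ solves

$$\hat y+\tfrac32f(\hat y)=-\frac1n\sum_{j=1}^nW_j.$$

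Thus $\hat y$ does not depend on the heavy-tailed variables, and $\sqrt n\,\hat y\Rightarrow\mathcal N(0,1)$ for every $\alpha$.

For SGD, we allow any deterministic weights $p_0,\dots,p_N\ge0$ with sum one, and write $\bar y=\sum_kp_ku^\top\theta_k$.

**Theorem 6.1.** *In the model (6.1), choose for each $n$ weights and a schedule with budget $n$ such that $\gamma_i\le1/L$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\mathbb P\big(\bar y\le-x\varepsilon_n^\vartheta\big)\ge cx^{-\alpha}\qquad\text{for all }x\ge1 \tag{6.2}$$

*in each of the following cases.*

*(i) $\vartheta=3/2$, with no further condition.*

*(ii) $\vartheta=(\alpha+2)/(\alpha+1)$, if $\bar y=u^\top\bar\theta$, the learning rates are non-increasing, and $\max_ib_i\le Dn/N$ for a constant $D$.*

*(iii) $\vartheta=(\alpha+2)/(\alpha+1)$, along a subsequence of $n=b_1+\dots+b_N$, if $\bar y=u^\top\bar\theta$ and the schedule consists of the first $N$ terms of a fixed non-increasing sequence $\{\gamma_i\}$ and a fixed non-decreasing sequence $\{b_i\}$.*

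**Comments:**

1. If $\varepsilon_n^\vartheta\ge n^{-1/2}$, the polynomial tail in (6.2) excludes a Gaussian limit for $\sqrt n\,\bar y$. This happens for $\alpha\le3/2$ in (i), and for $\alpha\le(\sqrt{17}-1)/2$ in (ii) and (iii). Strictly below these values, $\sqrt n\,\bar y$ is not tight.
2. Case (i) includes the last iterate, burn-in, tapered averages and non-monotone schedules. Case (ii) includes every constant batch size, even one that depends on $n$.
3. The proof also gives $\liminf_n\mathbb P(\bar y\le-n^{-1/2})>0$ in all cases. Together with Theorems 4.2 and 5.1, this establishes the table in the introduction.

*Proof of Theorem 6.1.* Write $\varepsilon=\varepsilon_n$ and $y_k=u^\top\theta_k$. Let $\bar Z_i,\bar W_i$ be the batch means. For $a\in\{1,2\}$ set

$$w_i^{(a)}=\sum_{k=i}^Np_k\prod_{l=i+1}^k(1-a\gamma_l)\ge0,\qquad w_i=w_i^{(1)},\qquad \ell_i=w_i^{(1)}-2w_i^{(2)}.$$

Solving the recursion gives $-\bar y=U+S+V$, where

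$$U=w_0^{(1)}+w_0^{(2)},\qquad S=\sum_{i=1}^N\gamma_i(\ell_i\bar Z_i+w_i\bar W_i),\qquad V=\sum_{i=1}^N\gamma_i\big(w_i^{(1)}+w_i^{(2)}\big)f(y_{i-1}).$$

Both $U$ and $V$ are nonnegative, and $S$ is symmetric. The stable part of $S$ has the law of $\lambda Z$, where

$$\lambda=\Big(\sum_ib_i^{1-\alpha}|\gamma_i\ell_i|^\alpha\Big)^{1/\alpha}.$$

Recall that $\mathbb P(Z\ge t)\ge c\min(1,t^{-\alpha})$ for $t>0$. Hence

$$\mathbb P(-\bar y\ge U)\ge\tfrac12,\qquad \mathbb P(-\bar y\ge y)\ge c\min\{1,(\lambda/y)^\alpha\}\quad(y>0). \tag{6.3}$$

In proving (i) and (ii), we may therefore assume that $U<1/8$ and $\lambda<\varepsilon^\vartheta$.

The weights satisfy

$$w_{i-1}^{(a)}=p_{i-1}+(1-a\gamma_i)w_i^{(a)},\qquad w_N^{(a)}=p_N. \tag{6.4}$$

Summing over $i$ with $a=1$ gives

$$\sum_{i=1}^N\gamma_iw_i=1-w_0\ge7/8. \tag{6.5}$$

By the Cauchy–Schwarz inequality, the Gaussian part of $S$ has variance at least $(7/8)^2/n$ whenever $U<1/8$. With (6.3), this proves the claim in Comment 3.

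The main step is the following implication, proved below. If $\bar w\in[\varepsilon,1/4]$ and $\sum_i\gamma_i\min(w_i,\bar w)\ge3/4$, then

$$\mathbb P(-\bar y\ge y)\ge c\min\Big\{1,\Big(\frac{\varepsilon^2}{\bar w\,y}\Big)^\alpha\Big\}\qquad\text{for all }y>0. \tag{6.6}$$

It remains to find a suitable $\bar w$ in each case.

*Case (i).* By (2.2), $\sum_i\gamma_i|\ell_i|\le\lambda/\varepsilon\le\varepsilon^{1/2}$. Let $q_i=w_i^{(1)}-w_i^{(2)}$. By (6.4), $q_N=0$ and $q_{i-1}=q_i-\gamma_i\ell_i$. Thus $|q_i|\le\varepsilon^{1/2}$ for all $i$.

Take $\bar w=2\varepsilon^{1/2}$. The identity $w_i=2q_i-\ell_i$ gives $\min(w_i,\bar w)\ge w_i-|\ell_i|$. By (6.5),

$$\sum_i\gamma_i\min(w_i,\bar w)\ge7/8-\varepsilon^{1/2}.$$

For large $n$, (6.6) applies with $\varepsilon^2/\bar w=\varepsilon^{3/2}/2$. This proves (i).

*Case (ii).* Let $m\geq1$ be the number of indices $i\in\{0,\dots,N\}$ with $t_N-t_i\le1/8$. If $m=N+1$, then $w_0\ge7/8$, which contradicts $U<1/8$. So $m\le N$, and the last $m$ learning rates sum to more than $1/8$. By monotonicity, so do any $m$ consecutive ones. Consequently, for every $i$,

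$$w_i\le\frac1N\sum_{k\ge0}e^{-\lfloor k/m\rfloor/8}\le\frac{9m}N.$$

For $N-m<i\le k\le N$ we have $\prod_{l=i+1}^k(1-2\gamma_l)\ge3/4$. Hence $\ell_i\le-(N-i+1)/(2N)$ for $i>N-m$. Both $\gamma_i$ and $N-i+1$ are non-increasing, so Chebyshev's sum inequality gives

$$\sum_{i>N-m}\gamma_i|\ell_i|\ge\frac m{32N}.$$

These iterations use at most $Dnm/N$ observations. The first inequality in (2.2) then gives $\lambda\ge c\varepsilon(m/N)^{1/\alpha}$. Since $\lambda<\varepsilon^\vartheta$, we obtain

$$\max_iw_i\le\bar w:=C\varepsilon^{\alpha/(\alpha+1)}.$$

By (6.5), the bound (6.6) applies for large $n$, with $\varepsilon^2/\bar w=\varepsilon^\vartheta/C$. This proves (ii).

*Case (iii).* Put $n_N=\sum_{i\le N}b_i$ and $D=\alpha/(\alpha-1)$. If $Nb_N\le Dn_N$ infinitely often, apply (ii) along that subsequence.

Otherwise $n_{N-1}<(1-D/N)n_N$ for all large $N$. Then $n_N\ge cN^D$, that is, $\varepsilon\le C/N$. It follows that $U\ge(1-\gamma_1)/N\ge c\varepsilon$. Since $\vartheta>1$, the first bound in (6.3) proves (6.2). ∎

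*Proof of (6.6).* It suffices to treat $y\ge\varepsilon^2/\bar w$. For $0\le j<N$ let

$$\hat w_j=\sum_{j<i\le N:\ t_{i-1}-t_j\le1/16}\gamma_i\min(w_i,\bar w).$$

The learning rates in this sum total at most $1/16+2/5$, so $\hat w_j\le\bar w$. If $t_{i-1}>1/16$, then the $\gamma_j$ with $1\le j<i$ and $t_{i-1}-t_j\le1/16$ total at least $1/16$. Exchanging the order of summation gives

$$\sum_{j=1}^{N-1}\gamma_j\hat w_j\ge\frac1{16}\Big(\frac34-\hat w_0\Big)\ge\frac1{32}. \tag{6.7}$$

*Reversing one batch.* Fix $1\le j<N$ and put $s=\gamma_j|\bar Z_j|$. Primes will denote the trajectory in which $\bar Z_j$ is replaced by $-\bar Z_j$. Then $\|\theta_j-\theta'_j\|=2\sqrt5\,s$ and $|y_j-y_j'|=2s$.

After time $j$ the two trajectories receive the same additive noise. The maps $\theta\mapsto\theta-\gamma_kH(\theta)$ are nonexpansive and $H$ is $5/2$-Lipschitz. Therefore, for $k\ge j$ with $t_k-t_j\le1/16$,

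$$|y_k-y'_k|\ge2s-5\sqrt{10}\,s\,(t_k-t_j)\ge s.$$

Since $f$ is even and convex, $f(y_k)+f(y_k')\ge2f(s/2)$ for these $k$. The terms $\pm\gamma_j\ell_j\bar Z_j$ cancel in $S+S'$. With $S_{(j)}=S-\gamma_j\ell_j\bar Z_j$, we get

$$\max(-\bar y,-\bar y')\ge\frac{-\bar y-\bar y'}2\ge S_{(j)}+\hat w_jf(s/2). \tag{6.8}$$

Let $F_j=\{\hat w_jf(\gamma_j|\bar Z_j|/2)\ge y\}$. Condition on all the $|\bar Z_i|$, and on $\bigcup_jF_j$ select the first $j$ for which $F_j$ occurs. Conditionally, $S_{(j)}$ is symmetric, and the sign of $\bar Z_j$ is uniform and independent of all the other variables. When $S_{(j)}\ge0$, (6.8) shows that at least one of its two values gives $-\bar y\ge y$. Thus

$$\mathbb P(-\bar y\ge y)\ge\tfrac14\,\mathbb P\Big(\bigcup_jF_j\Big).$$

*Probability of a large batch.* We may discard the indices with $\hat w_j=0$. The inequalities $\hat w_j\le\bar w$, $y\bar w\ge\varepsilon^2$ and $\bar w\ge\varepsilon$ give

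$$\max\Big\{\sqrt{y/\hat w_j},\ y/\hat w_j\Big\}\le\frac{y\bar w}{\varepsilon\hat w_j}.$$

Since $f(s/2)\ge c\min(s,s^2)$, the event $F_j$ occurs whenever $|\bar Z_j|\ge Cy\bar w/(\varepsilon\gamma_j\hat w_j)$. The $F_j$ are independent, and $\bar Z_j$ has the law of $b_j^{1/\alpha-1}Z$. Hence

$$\mathbb P\Big(\bigcup_jF_j\Big)\ge c\min\Big\{1,\Big(\frac\varepsilon{y\bar w}\Big)^\alpha\sum_jb_j^{1-\alpha}(\gamma_j\hat w_j)^\alpha\Big\}.$$

By (2.2) and (6.7), the last sum is at least $(\varepsilon/32)^\alpha$. ∎

## Appendix A. Lemmas

Assumptions 2.1 and 2.2 are in force throughout.

**Lemma A.1.** *For deterministic matrices $B_i$ and $t>0$,*

$$\mathbb P\Big(\Big\|\sum_iB_ie_i\Big\|>t\Big)\le Ct^{-\alpha}\sum_ib_i^{1-\alpha}\|B_i\|^\alpha.$$

*Proof.* For $j\in\Omega_i$, split $\zeta_j$ at the level $tb_i/\|B_i\|$ and center both parts. Let $\Gamma=\sum_ib_i^{1-\alpha}\|B_i\|^\alpha$. By (2.4), the weighted sum of the small parts has second moment at most $Ct^{2-\alpha}\Gamma$. The weighted sum of the large parts has first absolute moment at most $Ct^{1-\alpha}\Gamma$. Apply the inequalities of Chebyshev and Markov. ∎

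**Lemma A.2.** *Let Assumption 3.1 hold and put $E_i=(\gamma_i/\gamma_N)\Pi_{i,N+1}$. Then*

$$\|G_i\|\le2/\mu,\qquad\|G_i-A^{-1}(\mathrm I-E_i)\|\le Cd_i,\qquad\|E_i\|\le e^{-\mu(t_N-t_i)/2}.$$

*Proof.* We have $A\Pi_{i,k}=h_{k+1}(\Pi_{i,k}-\Pi_{i,k+1})$. Summation by parts gives

$$AG_i=\mathrm I-E_i+\gamma_i\sum_{k=i}^N(h_{k+1}-h_k)\Pi_{i,k}.$$

The matrices $A$, $G_i$, $E_i$ and $\Pi_{i,k}$ commute and are positive semidefinite. The last term lies between $0$ and $d_iG_i$, and $d_i\le\mu/4$. The first two bounds follow. The third follows from

$$\|E_i\|\le\prod_{l=i+1}^{N+1}\frac{h_l-\mu}{h_{l-1}}\le\prod_{l=i}^N\big(1-\tfrac34\mu\gamma_l\big).\qquad∎$$

**Lemma A.3.** *Let Assumption 3.1 hold, and let $z\ge\Sigma$ and $M\ge1$. Put*

$$\pi_i=\gamma_i^{\alpha/2}b_i^{1-\alpha}z^{-\alpha/2},\qquad\omega=\max_i\pi_i/\gamma_i,\qquad\tau_i=Mb_i\sqrt{z/\gamma_i},$$

*so that $\sum_i\pi_i\le1$ and $\omega\le1$. For $j\in\Omega_i$ let $\zeta_j'=\zeta_j\mathbf 1\{\|\zeta_j\|\le\tau_i\}$, and let $e_i'$ be the corresponding batch mean. Let $\Delta'$ solve (2.3) with $e_i'$ in place of $e_i$ and $\Delta_0'=\Delta_0$. Write $a_i=\mathbb E\|\Delta_i'\|^2$.*

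*Then, with probability at least $1-CM^{-\alpha}$, no variable is truncated. Moreover,*

$$\|\mathbb Ee_i'\|^2\le C_Mz\omega\pi_i,\qquad b_i^{-1}\mathbb E\|\zeta_j'\|^2+\mathbb E\|e_i'\|^2\le C_Mz\pi_i/\gamma_i, \tag{A.1}$$

$$\sum_{i=0}^{N-1}a_i\le C_M(h_1+z),\qquad\max_{0\le i\le N}h_ia_i\le C_M(h_1+\omega z). \tag{A.2}$$

*Proof.* The first claim follows from $b_i\tau_i^{-\alpha}=M^{-\alpha}\pi_i$ and a union bound. By (2.4),

$$\|\mathbb Ee_i'\|^2\le C\tau_i^{2-2\alpha}\le C_Mz\pi_i^2/\gamma_i,\qquad b_i^{-1}\mathbb E\|\zeta_j'\|^2\le Cb_i^{-1}\tau_i^{2-\alpha}\le C_Mz\pi_i/\gamma_i.$$

These bounds imply (A.1).

Since $\gamma_i\le\mu/L^2$, we have $\mathbb E\|x-\gamma_ig_i(x)\|^2\le(1-\mu\gamma_i)\|x\|^2$. Adding $-\gamma_ie_i'$ creates cross terms whose expectations are at most $2\gamma_i\|x\|\|\mathbb Ee_i'\|$ and $2\gamma_i^2L\|x\|(\mathbb E\|e_i'\|^2)^{1/2}$. By Young's inequality,

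$$a_i\le(1-\mu\gamma_i/2)a_{i-1}+C\gamma_i\|\mathbb Ee_i'\|^2+C\gamma_i^2\mathbb E\|e_i'\|^2.$$

Multiply by $h_i$, and use (A.1) and $h_i\le h_{i-1}+\mu/4$:

$$h_ia_i\le h_{i-1}a_{i-1}-\tfrac\mu4a_{i-1}+C_Mz\pi_i.$$

Summation gives the first bound in (A.2). The right side is also at most $(1-\mu\gamma_{i-1}/4)h_{i-1}a_{i-1}+C_Mz\omega\gamma_{i-1}$. The second bound follows by induction. ∎

The last lemma reduces the nonlinear term to a sum of squares of the noise. For heavy-tailed linear processes, this phenomenon goes back to Davis and Resnick (1985). The telescoping in Step 3 is in the spirit of Phillips and Solo (1992), and Step 1 follows the method of Krasulina (1969).

**Lemma A.4.** *Under the assumptions of Theorem 4.2,*

$$\sum_{i=1}^Nu^\top G_iR(\Delta_{i-1})=\sum_{i=1}^N\frac{\gamma_i}{b_i^2}\sum_{j\in\Omega_i}Q(\zeta_j)+o_P(z_N).$$

*Proof.* We use Lemma A.3 with $z=2z_N$. By (4.1), $\omega\to0$. Thus, for each fixed $M$,

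$$\sum_{i<N}a_i=O(z),\qquad\max_{i\le N}h_ia_i=o(z). \tag{A.3}$$

To show that a quantity is $o_P(z)$, it suffices to do so for its truncated version with each fixed $M$.

*Step 1: almost sure convergence.* Assumption 4.1 allows us to choose $p\in(1,\alpha)$ such that $x_i=(\gamma_i^\alpha b_i^{1-\alpha})^{p/\alpha}$ is summable. Lemma A.1 gives $\mathbb E\|\gamma_ie_i\|^p\le Cx_i$. Apply the inequality

$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}x^\top y+C\|y\|^p$$

to (2.3). Since $\gamma_i^p=o(\gamma_i)$, for large $i$ we get

$$\mathbb E[\|\Delta_i\|^p\mid\Delta_0,\dots,\Delta_{i-1}]\le(1-\mu\gamma_i)\|\Delta_{i-1}\|^p+Cx_i.$$

By the supermartingale convergence theorem, almost surely $\|\Delta_i\|^p$ converges and $\sum_i\gamma_i\|\Delta_{i-1}\|^p<\infty$. Hence $\Delta_i\to0$ almost surely.

*Step 2: reduction to a quadratic expression.* We have $\sum_{i<N}\|\Delta_i\|^2=O_P(z)$ and $z\to\infty$. Splitting the sum at a fixed index shows that

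$$\sum_{i<N}\eta_i\|\Delta_i\|^2=o_P(z)\quad\text{whenever }\eta_i\to0\text{ almost surely}. \tag{A.4}$$

Also, by (A.3), Lemma A.2 and $\gamma_{i-1}\le2\gamma_i$,

$$\sum_i\|E_i\|a_{i-1}\le o(z)\sum_i\gamma_ie^{-\mu(t_N-t_i)/2}=o(z).$$

Since $d_i\le Ci^{\rho-1}$, these two facts allow us to replace $u^\top G_i$ by $v^\top$.

The matrix $P$ solves $AP+PA=B$. Hence both $v^\top R(x)$ and $2x^\top PH(\theta^*+x)$ equal $x^\top Bx+o(\|x\|^2)$ as $x\to0$. By Step 1 and (A.4), it remains to study $\sum_i2\Delta_{i-1}^\top PH(\theta_{i-1})$.

*Step 3: telescoping.* Write $g_i=g_i(\Delta_{i-1})$ and $m_i=m_i(\Delta_{i-1})$. Expanding $Q(\Delta_i)$ by (2.3) gives

$$2\Delta_{i-1}^\top PH(\theta_{i-1})=\gamma_iQ(g_i+e_i)-h_i\{Q(\Delta_i)-Q(\Delta_{i-1})\}-2\Delta_{i-1}^\top Pm_i-2\Delta_{i-1}^\top Pe_i.$$

Each of the last three terms sums to $o_P(z)$, for the following reasons.

- Summation by parts turns $\sum_ih_i\{Q(\Delta_i)-Q(\Delta_{i-1})\}$ into
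$$h_NQ(\Delta_N)-h_1Q(\Delta_0)-\sum_{i=1}^{N-1}(h_{i+1}-h_i)Q(\Delta_i).$$
This is $o_P(z)$ by (A.3) and (A.4).
- After truncation and insertion of $\mathbf 1\{\|\Delta'_{i-1}\|\le M\}$, the sum containing $m_i$ is a martingale with second moment $O(z)$. The insertion is harmless as $M\to\infty$, because $\sup_i\|\Delta_i\|<\infty$ almost surely.
- In the truncated sum containing $e_i'$, separate $e_i'-\mathbb Ee_i'$ from $\mathbb Ee_i'$. By (A.1), the centered part has second moment at most $C_M\sum_ia_{i-1}z\pi_i/\gamma_i=O(\omega z^2)$. By the Cauchy–Schwarz inequality, the other part has first absolute moment $O(\omega^{1/2}z)$.

*Step 4: de-batching.* From (A.3) and $\gamma_i\to0$ we get

$$\mathbb E\sum_i\gamma_i\|g_i(\Delta'_{i-1})\|^2\le L^2\sum_i\gamma_ia_{i-1}=o(z).$$

By (A.1), $\sum_i\gamma_i\|\mathbb Ee_i'\|^2=o(z)$, while $\sum_i\gamma_i\|e_i'\|^2$ and $\sum_i\gamma_ib_i^{-2}\sum_{j\in\Omega_i}\|\zeta_j'\|^2$ have expectations $O(z)$. Put $\tilde\zeta_j=\zeta_j'-\mathbb E\zeta_j'$. The Cauchy–Schwarz inequality then gives

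$$\sum_i\gamma_iQ\big(g_i(\Delta_{i-1}')+e_i'\big)-\sum_i\frac{\gamma_i}{b_i^2}\sum_{j\in\Omega_i}Q(\zeta_j')=\sum_i\frac{\gamma_i}{b_i^2}\sum_{\substack{j,l\in\Omega_i\\ j\ne l}}\tilde\zeta_j^\top P\tilde\zeta_l+o_P(z).$$

On the right, terms belonging to different unordered pairs are orthogonal. By (A.1), the sum has second moment at most $C_Mz^2\sum_i\pi_i^2=O(\omega z^2)$. It is therefore $o_P(z)$. ∎

## References

- D. Belomestny, A. Naumov and S. Samsonov (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- J. Blanchet, P. Glynn and W. Yang (2026). Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000.
- J. Blanchet, A. Mijatović and W. Yang (2024). Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340.
- R. Davis and S. Resnick (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *Ann. Probab.* 13, 179–195.
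- M. Friedlander and M. Schmidt (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34, A1380–A1405.
- S. Gadat and F. Panloup (2023). Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Process. Appl.* 156, 312–348.
- B. Głowacki, R. Kulik and P. Soulier (2026). Convergence of stochastic gradient descent with mini-batching and infinite variance. arXiv:2605.07184.
- T. Krasulina (1969). On stochastic approximation processes with infinite variance. *Theory Probab. Appl.* 14, 522–526.
- X. Li, Q. Lei, Z. Wei and W. B. Wu (2026). Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750.
- P. Phillips and V. Solo (1992). Asymptotics for linear processes. *Ann. Statist.* 20, 971–1001.
- B. Polyak and A. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.
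- H. Robbins and S. Monro (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.
- D. Ruppert (1988). Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University.
- S. Smith, P.-J. Kindermans, C. Ying and Q. Le (2018). Don't decay the learning rate, increase the batch size. *ICLR*.
- H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli and M. Erdogdu (2021). Convergence rates of stochastic gradient descent under infinite noise variance. arXiv:2102.10346.
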